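# Threshold-Free Performance Comparison of Risk Scores Under Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk scores are usually compared through summaries such as AUC and average precision, before any threshold is chosen. When outcomes were recorded under a confounded policy, these comparisons are only partially identified. Sharp regret bounds are known for a single pair of thresholds, but different pairs have different worst cases. In this work, we determine how these worst cases fit together. We show that the single-threshold bounds are complete: they determine the sharp regret interval for every measure that respects ROC dominance, and the worst case is a staircase in the plane of the two scores. This gives an exact cubic-time algorithm for bounding the difference in average precision between two rankings with missing labels, a problem previously treated by heuristic quadratic programming. For three rankings we prove that the problem is NP-hard. Finally, we give one doubly robust estimator that recovers the sharp bounds for all continuous measures in this class at once, at a rate independent of the number of thresholds.

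$$
\begin{array}{c|ccccc}
 & S_0=1&2&3&4&5\\ \hline
S=1& - & ? & + & + & +\\
2& - & - & - & + & +\\
3& - & - & - & ? & +\\
4& - & - & - & - & -
\end{array}
$$

**Figure 1.** A staircase. Cases are grouped by a proposed score $S$ and a status quo score $S_0$, with level 1 the highest risk. Unobserved risk is maximal in cells marked $+$, minimal in cells marked $-$, and free at the corners (?). For every monotone measure, some table of this shape is the most favorable to $S$.

## 1 Introduction

A proposal to replace a risk score typically rests on a gain in the area under its ROC or precision-recall curve. In lending, healthcare and criminal justice, the outcomes needed to compute this gain are available only for the cases that past decision makers selected, often using information that was never recorded. Two settings illustrate the problem.

**Example 1.1 (New vs deployed score).** A hospital tests patients using a triage score and physician judgment. It wants to know whether a new score has a better precision-recall curve, although the disease status of untested patients is unknown.

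**Example 1.2 (Two rankings of one batch).** An auditor holds two rankings of the same $n$ cases, of which $m$ are unlabeled. The auditor wants to know whether one ranking has higher average precision under all $2^m$ completions of the labels.

Guerdan et al. (2024) study the corresponding question for two binary policies. Their *$\delta$-regret interval* bounds the performance difference directly, so that uncertainty shared by the policies cancels. A pair of scores yields such an interval for every pair of thresholds. However, one case may have to be positive to attain the bound at one pair of thresholds and negative to attain it at another. Nonlinear summaries also couple the thresholds, so that a case ranked identically by both scores can decide the comparison (§7).

In this work, we ask which single-threshold worst cases can occur together, and whether they suffice to compare two scores sharply. Our contributions are as follows.

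- We prove that the table of single-threshold regret bounds determines the sharp bound for every measure respecting ROC dominance, through a formula that is valid for no other measure. The bound is attained by a staircase (§4).
- We solve Example 1.2 exactly in $O(m^3+nm)$ operations, and give a fully polynomial additive approximation scheme for population bounds (§5.1).
- We show that the comparison becomes NP-hard with three rankings, even with an inverse-polynomial margin (§5.2).
- We construct a doubly robust estimator whose guarantee holds simultaneously over measures (§6).

All proofs are in the Appendix.

## 2 Related Work

Rambachan et al. (2022) bound the performance of one predictor under selective labels using pointwise bounding functions, and develop debiased estimators. Their estimands are linear or linear-fractional in the unobserved outcome regression, which covers individual points on ROC and precision-recall curves. Guerdan et al. (2024) adapt this model to differences between two binary policies. We use their assumption and their regret interval. Other work bounds the curves or metrics of one model with incomplete outcomes (Claesen et al., 2015; Kallus & Zhou, 2019; Dervovic & Cashmore, 2025).

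Recent work gives sharp two-model comparisons for further measures. Kuboyama (2026) treats a rank-weighted risk that is linear in the labels, Fernández-Barrios et al. (2026) treat F1 at fixed thresholds, and Komiyama & Matsuda (2026) treat the integrated Brier score under censoring. These problems either separate across cases or reduce to a few counts. Average precision does neither.

The closest work is in information retrieval. Carterette et al. (2006) use differences in average precision to choose which documents to judge. Tan & Clarke (2015) define the *maximized effectiveness difference* between two rankings, which is the optimization in Example 1.2 up to normalization. They solve it for linear measures. For average precision they reformulate it as quadratic 0-1 programming, which is NP-hard in general, and apply tabu search. Moffat (2018) studies the role of the normalization. To our knowledge, no polynomial-time algorithm was known.

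Our proofs draw on classical ideas. Theorem 4.3 is a feasibility criterion of the kind given by Hoffman (1960) and Strassen (1965), and staircases are familiar from transportation problems with Monge costs (Hoffman, 1963). Our hardness construction uses the switching rectangles of discrete tomography, where two directions are also easy and three are hard (Gardner et al., 1999). The bias correction in §6 is the standard one-step construction.

## 3 Preliminaries

Let $X$ be covariates and let $D\in\{0,1\}$ be the historical decision, which may depend on unmeasured confounders. The outcome of interest is $Y(1)\in\{0,1\}$, and we observe $(X,D,Y)$ with $Y=D\cdot Y(1)$. Write $e(x)=\mathbb P(D=1\mid X=x)$ and $\mu_d(x)=\mathbb E[Y(1)\mid D=d,X=x]$.

**Assumption 3.1 (Pointwise bounding functions).** There are identified functions $\underline\tau,\overline\tau$ with values in $[0,1]$ such that $\underline\tau(x)\le\mu_0(x)\le\overline\tau(x)$ for all $x$.

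Sensitivity models, instruments and proxies all supply such functions (Rambachan et al., 2022; Guerdan et al., 2024). Throughout, *sharp* means sharp under Assumption 3.1.

The proposed score $S\in\{1,\dots,K\}$ and the status quo score $S_0\in\{1,\dots,L\}$ are known functions of $(X,D)$. Threshold $k$ selects the cases with $S\le k$, and likewise for $S_0$. Taking $K=2$ and $S_0=2-D$ recovers the comparison of a binary policy with the confounded status quo.

### 3.1 Problem Formulation

Let $r_k=\mathbb P(S\le k)$ and $a_k=\mathbb P(S\le k,Y(1)=1)$ for $0\le k\le K$. Define $r^0_l$ and $b_l$ in the same way from $S_0$. The prevalence is $p=a_K=b_L$. The *gain curves* $G_a$ and $G_b$ linearly interpolate the points $(r_k,a_k)$ and $(r^0_l,b_l)$.

Let $\mathcal G$ be the set of piecewise linear, nondecreasing, 1-Lipschitz functions on $[0,1]$ with $G(0)=0$ and $0<G(1)<1$. A *measure* is a function $M:\mathcal G\to\mathbb R$.

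**Definition 3.2.** A measure is *monotone* if $M(G)\ge M(G')$ whenever $G\ge G'$ and $G(1)=G'(1)$. It is *additive* if $M(G)=\int\varphi(u,G(u),G(1))\,d\lambda(u)$ for some function $\varphi$ and some finite Borel measure $\lambda$ on $(0,1]$.

The ROC curve is the image of the gain curve under $(u,t)\mapsto\big(\tfrac{u-t}{1-p},\tfrac tp\big)$. Monotonicity therefore says that $M$ respects ROC dominance at fixed prevalence. The following measures are monotone and additive.

**AUC and partial AUC:** The area under the ROC curve up to false positive rate $\zeta$ is
$$\frac{\operatorname{area}\{(u,t):0\le t\le G(u),\ u-t\le \zeta(1-p)\}}{p(1-p)}.$$
For $\zeta=1$ this is the AUC, $\big(\int_0^1G-p^2/2\big)/\big(p(1-p)\big)$.

**AUPRC:** With the interpolation of Davis & Goadrich (2006), the area under the precision-recall curve is
$$\frac1p\int_0^1\frac{G(u)}{u}\,dG(u)=\frac p2+\frac1{2p}\int_0^1\frac{G(u)^2}{u^2}\,du .$$
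Its finite-batch counterpart, for a ranking $\sigma$ and labels $y\in\{0,1\}^n$ with $P=\sum_iy_i$, is the *average precision*
$$\mathrm{AP}(\sigma,y)=\frac1P\sum_{i\le i'}\frac{y_iy_{i'}}{\max\{\sigma(i),\sigma(i')\}}.$$

### 3.2 Partial Identification of Score Performance

Let $v_{ij}=\mathbb P(S=i,S_0=j,Y(1)=1)$. Then $a_k(v)$ is the sum of the first $k$ rows of $v$, and $b_l(v)$ is the sum of its first $l$ columns. Let $J_d(x)$ be the cell $(S,S_0)$ of a case with $X=x$ and $D=d$. Define
$$\overline v_{ij}=\mathbb E\big[Y\,\mathbb I\{J_1(X)=(i,j)\}+(1-D)\,\overline\tau(X)\,\mathbb I\{J_0(X)=(i,j)\}\big],$$
and define $\underline v_{ij}$ likewise from $\underline\tau$.

**Lemma 3.3 (Uncertainty set).** The sharp identified set for $v$ is the box $\mathcal V=\{v:\underline v\le v\le\overline v\}$.

The $\delta$-regret interval has upper endpoint
$$\overline R_\delta(M)=\sup_{v\in\mathcal V}\ \big\{M(G_{a(v)})-M(G_{b(v)})\big\}.$$
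We state results for this endpoint. The lower endpoint follows by exchanging the scores and changing sign.

We assume that every $v\in\mathcal V$ has prevalence in $[2\gamma,1-2\gamma]$ for some $\gamma>0$. Let $\omega_M(\eta)$ be the supremum of $|M(G)-M(G')|$ over curves with $\|G-G'\|_\infty\le\eta$ and prevalences in $[\gamma,1-\gamma]$.

**Lemma 3.4 (Continuity).** For $0<\eta\le1$, AUC and partial AUC have $\omega_M(\eta)\le6\eta/\gamma$, and AUPRC has $\omega_M(\eta)\le\eta\,(3+\log(1/\eta))/\gamma$.

## 4 Regret Bound Identification

We begin with the regret in true positives between threshold $k$ of $S$ and threshold $l$ of $S_0$. The agreement region cancels, leaving the disagreement regions $C^+_{kl}=\{(i,j):i\le k,\ j>l\}$ and $C^-_{kl}=\{(i,j):i>k,\ j\le l\}$.

**Definition 4.1 (Regret table).** For $0\le k\le K$ and $0\le l\le L$, let
$$c(k,l)=\max_{v\in\mathcal V}\{a_k(v)-b_l(v)\}=\sum_{C^+_{kl}}\overline v_{ij}-\sum_{C^-_{kl}}\underline v_{ij}.$$

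Each entry is a utility regret bound of Guerdan et al. (2024). In general no single $v$ attains all entries. Conflicts arise, however, only when one threshold is raised while the other is lowered. Call a set of pairs $(k,l)$ a *chain* if it is totally ordered coordinatewise.

**Lemma 4.2 (Simultaneous attainment).** For every chain, some $v\in\mathcal V$ satisfies $a_k(v)-b_l(v)=c(k,l)$ at all pairs in the chain.

Our main identification result shows that the regret table accounts for every limit on how well $S$ can do while $S_0$ does badly.

**Theorem 4.3 (Completeness).** Let $A_0,\dots,A_K$ and $B_0,\dots,B_L$ be real numbers with $A_0=B_0=0$. There is a $v\in\mathcal V$ with $a(v)\ge A$ and $b(v)\le B$ if and only if
$$A_k-B_l\le c(k,l)\qquad\text{for all }k,l.\tag{1}$$

Let $\mathcal K$ be the set of pairs $(A,B)$ that satisfy (1) and define gain curves $G_A,G_B\in\mathcal G$ of equal prevalence.

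**Corollary 4.4 (Sharp regret from the table).** The identity
$$\overline R_\delta(M)=\sup_{(A,B)\in\mathcal K}\{M(G_A)-M(G_B)\}$$
holds in every comparison problem if and only if $M$ is monotone.

We next describe the worst case itself. Write $(i,j)\succ(i',j')$ if the cells are distinct, $i\le i'$ and $j\ge j'$. The first cell is then ranked at least as high by $S$ and at least as low by $S_0$.

**Definition 4.5 (Staircase).** A table $v\in\mathcal V$ is a *staircase* if there is a set of pairwise $\succ$-incomparable cells, its *corners*, such that $v=\overline v$ on every cell that is $\succ$ some corner, and $v=\underline v$ on every other non-corner cell (Figure 1).

**Theorem 4.6 (Worst cases are staircases).** For every $v\in\mathcal V$ there is a staircase $v'$ of the same prevalence with $a(v')\ge a(v)$ and $b(v')\le b(v)$. If all entries of $v-\underline v$ and $\overline v-\underline v$ are multiples of $1/N$, those of $v'-\underline v$ can be taken to be as well.

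Hence, for every monotone measure, the supremum defining $\overline R_\delta(M)$ can be restricted to staircases. This remains true when the prevalence is known.

## 5 Regret Bound Computation

There are exponentially many staircase shapes. At fixed prevalence the AUPRC regret is a difference of convex quadratics in $v$, so convex programming does not apply directly either. The key observation is that both gain curves can be read off while walking along the edge of a staircase, carrying only one number.

### 5.1 Comparing Two Scores

Fix an integer $N$. Let $d_{ij}=\lfloor N(\overline v_{ij}-\underline v_{ij})\rfloor/N$ and $W=N\sum d_{ij}\le N$. A *state* is a triple $(k,l,w)$ with $w\in\{0,1/N,\dots,W/N\}$. Here $w$ is the mass of $v-\underline v$ in the region that both thresholds select. Each state has two labels,
$$\mathsf a=a_k(\underline v)+w+\sum_{C^+_{kl}}d_{ij},\qquad \mathsf b=b_l(\underline v)+w .$$
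There are three kinds of move:

- *row:* $(k-1,l,w)\to(k,l,w)$;
- *column:* $(k,l-1,w)\to\big(k,l,w+\sum_{i\le k}d_{il}\big)$;
- *corner:* $(k-1,l-1,w)\to\big(k,l,w+\sum_{i<k}d_{il}+x\big)$, for any $x\in\{0,1/N,\dots,d_{kl}\}$.

For an additive measure, splitting the integral at the selection rates gives $M(G_a)=\sum_k\varphi_k(a_{k-1},a_k,p)$ and $M(G_b)=\sum_l\psi_l(b_{l-1},b_l,p)$. A move that raises the first coordinate to $k$ earns $\varphi_k(\mathsf a^-,\mathsf a^+,p)$, where $\mathsf a^-$ and $\mathsf a^+$ are the labels before and after the move. A move that raises the second coordinate to $l$ earns $-\psi_l(\mathsf b^-,\mathsf b^+,p)$. A corner move earns both.

> **Algorithm 1: Staircase regret bound**
> 1. For each $w^*\in\{0,1/N,\dots,W/N\}$, set $p=a_K(\underline v)+w^*$ and find a maximum-reward path from $(0,0,0)$ to $(K,L,w^*)$.
> 2. Return the largest reward, $R_N$.

One longest-path computation serves every $w^*$ if $M(G)=\alpha(p)+\beta(p)\int\varphi(u,G(u))\,d\lambda$ with $\beta\ge0$. This is the case for AUC and AUPRC. We count an evaluation of $\varphi_k$ or $\psi_l$ as one operation.

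**Theorem 5.1 (Population bounds).** Let $M$ be monotone and additive, and let $N=\lceil KL/\eta\rceil$ with $0<\eta\le 1$. Then
$$R_N\le\overline R_\delta(M)\le R_N+2\omega_M(\eta).$$
Algorithm 1 takes $O(N^3)$ operations, and $O(N^2)$ for AUC and AUPRC.

In a finite batch no rounding is needed.

**Theorem 5.2 (Exact bounds for average precision).** Consider two rankings $\sigma,\sigma_0$ of $n$ cases, with $m\ge1$ missing labels and at least one known positive. The maximum and minimum of $\mathrm{AP}(\sigma,y)-\mathrm{AP}(\sigma_0,y)$ over all completions $y$, and completions attaining them, can be computed in $O(m^3+nm)$ arithmetic operations. The same computation gives the extremes for each value of $P$.

The result also holds when AP is truncated at a fixed depth or $P$ is replaced by a constant normalizer. In particular, the maximized effectiveness difference of Tan & Clarke (2015) for average precision is computable exactly in cubic time.

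### 5.2 Comparing Three Scores

With two proposals, it may be that neither is certified to beat the status quo, and yet one of them does so under every completion. Deciding this requires handling three rankings at once.

**Theorem 5.3 (Three rankings are hard).** Given rankings $\sigma_0,\sigma_1,\sigma_2$ of $n$ partially labeled cases, let $\delta_j(y)=\mathrm{AP}(\sigma_0,y)-\mathrm{AP}(\sigma_j,y)$. It is NP-hard to distinguish between the following:

1. some completion has $\delta_1(y)\ge n^{-2}$ and $\delta_2(y)\ge n^{-2}$;
2. every completion has $\tfrac12\big(\delta_1(y)+\delta_2(y)\big)\le-n^{-2}$.

Deciding whether $\sigma_0$ can be the best of the three is therefore NP-complete. It is also NP-hard to compute the $\delta$-regret interval of a coin flip between two proposals. Because the margin is inverse-polynomial, this interval has no fully polynomial additive approximation scheme unless P = NP.

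## 6 Regret Bound Estimation

Fine-grained scores leave most cells without data, so the box $\mathcal V$ cannot be estimated well cell by cell. Completeness lets us estimate the regret table instead, whose entries are averages over quadrants.

### 6.1 Stability

An *instance* is a triple $I=(\rho,\underline v,\overline v)$, where $\rho$ is the probability table of $(S,S_0)$ and $0\le\underline v\le\overline v\le\rho$. Its *summary* is the vector $T(I)=(c,r,r^0)$, which is linear in $I$. Let $I$ denote the true instance.

**Theorem 6.1 (Stability).** If $\|T(I')-T(I)\|_\infty\le\eta\le\gamma$, then every monotone measure satisfies
$$|\overline R_\delta(M;I')-\overline R_\delta(M;I)|\le2\omega_M(2\eta).$$

### 6.2 Doubly Robust Estimator

**Assumption 6.2.** We have $e>0$, $\underline\tau=\underline f(\mu_1)$ and $\overline\tau=\overline f(\mu_1)$, for known twice continuously differentiable functions $\underline f,\overline f$ on $[0,1]$. Estimates $\hat\mu_1\in[0,1]$ and $\hat e\in[e_{\min},1]$, with $e_{\min}>0$, are fitted on an independent sample.

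This covers no-assumption bounds, odds-ratio bounds, and the bounds $\Lambda^{\pm1}\mu_1$ of Guerdan et al. (2024) when $\Lambda\mu_1\le1$. For a set of cells $C$, let
$$\xi_f(C)=Y\,\mathbb I\{J_1(X)\in C\}+\Big[(1-D)f(\hat\mu_1)+D\,\frac{1-\hat e}{\hat e}\,f'(\hat\mu_1)(Y-\hat\mu_1)\Big]\mathbb I\{J_0(X)\in C\}.$$
Given $n$ i.i.d. observations, estimate $c(k,l)$ by the sample mean of $\xi_{\overline f}(C^+_{kl})-\xi_{\underline f}(C^-_{kl})$, and estimate $r,r^0$ by sample frequencies. Call the result $\tilde T$. It need not be the summary of any instance, so let $\hat I$ minimize $\|T(\hat I)-\tilde T\|_\infty$ over instances. This is a linear program. Our estimator is $\overline R_\delta(M;\hat I)$.

**Theorem 6.3 (Simultaneous convergence).** Under Assumption 6.2 there is a constant $C_0$, depending only on $\underline f,\overline f$ and $e_{\min}$, with the following property. For $\beta\in(0,1)$, and with $L_2$ norms, let
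$$\eta_n=C_0\left(\sqrt{\frac{\log(2/\beta)}{n}}+\|\hat\mu_1-\mu_1\|\,\|\hat e-e\|+\|\hat\mu_1-\mu_1\|^2\right).$$
If $\eta_n\le\gamma$, then with probability at least $1-\beta$ given the fitted nuisance functions,
$$|\overline R_\delta(M;\hat I)-\overline R_\delta(M;I)|\le2\omega_M(2\eta_n)\quad\text{for all monotone }M.$$
The last term of $\eta_n$ can be dropped when $\underline f$ and $\overline f$ are affine.

With nuisance errors of order $n^{-1/4}$, the rate is $n^{-1/2}$ for AUC and partial AUC, and $n^{-1/2}\log n$ for AUPRC. It does not depend on $K$ or $L$, and the worst case need not be unique.

## 7 Numerical Illustration

Two examples can be checked by hand. Take seven cases: one unlabeled case ranked first by both scores, two known positives, and four known negatives. The proposed ranking puts the known positives at ranks 2 and 7.

| Status quo ranks of the known positives | AP regret if the missing label is 0 | AP regret if it is 1 |
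|---|---|---|
| 3 and 4 | $-1/42$ | $1/252$ |
| 3 and 5 | $11/420$ | $17/315$ |

**Agreement can decide the comparison.** In the first row, the two scores treat the unlabeled case identically at every common threshold. Its label nevertheless determines the winner.

**Sharpness can change the conclusion.** In the second row, the sharp interval is approximately $[0.026,0.054]$ and certifies an improvement. Bounding each score separately gives $[-0.363,0.443]$. Cancelling uncertainty one threshold at a time also fails. Minimizing the difference in each term of equation (3) separately gives the negative bound $\tfrac16-\tfrac6{35}=-\tfrac1{210}$ on $P$ times the regret.

## 8 Conclusion

For two scores, the single-threshold $\delta$-regret bounds contain everything needed for a sharp comparison under any monotone measure. This makes the sharp interval estimable for all continuous monotone measures, and efficiently computable for AUC, partial AUC and average precision. For average precision, tractability ends at three scores. We leave open efficient algorithms for non-additive measures and limiting distributions for the estimated endpoints.

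## Impact Statement

Our bounds are only as credible as the bounding functions supplied to them, and we have not evaluated them on field data. A certified gain in a threshold-free measure does not imply a gain at the threshold eventually deployed, or for every subgroup.

## A Identification Proofs

### A.1 Proof of Lemma 3.3

The entry $v_{ij}$ is given by the formula for $\overline v_{ij}$ with $\mu_0$ in place of $\overline\tau$. Hence $v\in\mathcal V$.

Conversely, write any $v\in\mathcal V$ as $v_{ij}=\underline v_{ij}+\theta_{ij}(\overline v_{ij}-\underline v_{ij})$ with $\theta_{ij}\in[0,1]$. On $D=0$, draw $Y(1)$ with mean $\underline\tau(X)+\theta_{J_0(X)}(\overline\tau(X)-\underline\tau(X))$. This preserves the observed law, satisfies Assumption 3.1, and produces $v$. ∎

### A.2 Proof of Lemma 3.4

Let $G,G'$ have prevalences $p,p'\in[\gamma,1-\gamma]$ and $\|G-G'\|_\infty\le\eta$.

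For partial AUC, moving the curve changes the numerator by at most $\eta$, and so does moving the line $u-t=\zeta(1-p)$. The denominator changes by at most $\eta$ and is at least $\gamma/2$. Since the ratio lies in $[0,1]$, it changes by at most $3\eta/(\gamma/2)$.

For AUPRC, let $H(G)=\int_0^1G^2/u^2\,du$. From $G(u)\le\min(u,p)$ we get $H(G)\le2p$. From $|G^2-G'^2|\le2u\min(\eta,u)$ we get $|H(G)-H(G')|\le2\eta(1+\log(1/\eta))$. Therefore
$$|M(G)-M(G')|\le\frac\eta2+\frac{|H(G)-H(G')|}{2p'}+\frac{H(G)\,\eta}{2pp'}\le\frac{\eta\,(3+\log(1/\eta))}{\gamma}.\qquad∎$$

### A.3 Proof of Lemma 4.2

A cell $(i,j)\in C^+_{kl}\cap C^-_{k'l'}$ has $k'<i\le k$ and $l<j\le l'$. So $(k,l)$ and $(k',l')$ cannot lie in one chain. Thus the union of the sets $C^+_{kl}$ over the chain is disjoint from the union of the sets $C^-_{kl}$. Take $v=\overline v$ on the first union and $v=\underline v$ elsewhere. ∎

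### A.4 Proof of Theorem 4.3

If $v$ exists, then $A_k-B_l\le a_k(v)-b_l(v)\le c(k,l)$.

Now suppose that (1) holds and no such $v$ exists. The vectors
$$\big((a_k(v)-A_k)_{k\ge1},\ (B_l-b_l(v))_{l\ge1}\big),\qquad v\in\mathcal V,$$
form a compact convex set disjoint from the nonnegative orthant. Strict separation gives weights $\alpha_k,\beta_l\ge0$ with
$$\sum_k\alpha_k(a_k(v)-A_k)+\sum_l\beta_l(B_l-b_l(v))<0\qquad\text{for all }v\in\mathcal V.\tag{2}$$
Terms with index $0$ vanish. We may therefore add weights $\alpha_0,\beta_0\ge0$ that equalize the two totals, and rescale so that $\alpha$ and $\beta$ are probability vectors.

Let $k(t)$ and $l(t)$, for $0<t<1$, be their quantile functions. Both are nondecreasing, so the pairs $(k(t),l(t))$ form a chain. For the table supplied by Lemma 4.2, the left side of (2) equals
$$\int_0^1\big[c(k(t),l(t))-A_{k(t)}+B_{l(t)}\big]\,dt.$$
This is nonnegative by (1), a contradiction. ∎

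### A.5 Proof of Corollary 4.4

Every pair $(a(v),b(v))$ lies in $\mathcal K$, which gives "$\le$". For $(A,B)\in\mathcal K$, Theorem 4.3 gives $v$ with $a(v)\ge A$ and $b(v)\le B$. All four prevalences agree, because $A_K\le a_K(v)=b_L(v)\le B_L=A_K$. If $M$ is monotone, this gives "$\ge$".

If $M$ is not monotone, take $G\ge G'$ of equal prevalence with $M(G')>M(G)$. Consider a point-identified problem in which $S=S_0$ has gain curve $G$ and the rates $r_k$ include the knots of both curves. Then $\overline R_\delta(M)=0$ and $c(k,l)=G(r_k)-G(r_l)$. The pair $A_k=G'(r_k)$, $B_l=G(r_l)$ lies in $\mathcal K$ and has positive value. ∎

### A.6 Proof of Theorem 4.6

Consider the tables $v'\in\mathcal V$ with the same total as $v$, with $a(v')\ge a(v)$ and with $b(v')\le b(v)$. This set is nonempty and compact. Choose $v'$ in it maximizing $\sum(j-i)v'_{ij}$.

Suppose that $(i,j)\succ(i',j')$, $v'_{ij}<\overline v_{ij}$ and $v'_{i'j'}>\underline v_{i'j'}$. Move a small mass from $(i',j')$ to $(i,j)$. No $a_k$ decreases, no $b_l$ increases, and the objective strictly increases. Hence no such pair of cells exists.

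Take as corners the $\succ$-minimal cells of $\{v'>\underline v\}$. By the previous paragraph, $v'=\overline v$ on every cell that is $\succ$ a corner. Every other non-corner cell lies outside $\{v'>\underline v\}$. So $v'$ is a staircase.

For the last claim, maximize over grid tables only and move mass $1/N$. ∎

## B Computational Results

### B.1 Paths and staircases

Let $\mathcal V_N$ be the set of tables $\underline v+x$ with $x_{ij}\in\{0,1/N,\dots,d_{ij}\}$. Here staircases are taken in the box $[\underline v,\underline v+d]$.

**Lemma B.1.** Each path from $(0,0,0)$ to $(K,L,w^*)$ defines a table $v\in\mathcal V_N$ of total $a_K(\underline v)+w^*$. Its reward is
$$\sum_k\varphi_k(a_{k-1}(v),a_k(v),p)-\sum_l\psi_l(b_{l-1}(v),b_l(v),p).$$
Every staircase in $\mathcal V_N$ arises in this way.

*Proof.* A move into $(k,l)$ enlarges the current rectangle to $\{i\le k,\ j\le l\}$. Assign values to the new cells as follows.

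- A row move sets $x_{kj}=0$ for $j\le l$.
- A column move sets $x_{il}=d_{il}$ for $i\le k$.
- A corner move sets $x_{kj}=0$ for $j<l$, sets $x_{il}=d_{il}$ for $i<k$, and gives $x_{kl}$ the chosen value.

Each cell is assigned once, and $w$ is always the sum of $x$ over the current rectangle.

Let $(k,l,w)$ be on the path. A cell $(i,j)\in C^+_{kl}$ enters the rectangle when column $j$ is added, at a time when row $i$ is already present. It therefore has $x_{ij}=d_{ij}$. Symmetrically, $x=0$ on $C^-_{kl}$. So the labels of the state are $a_k(v)$ and $b_l(v)$. Each coordinate is raised to each of its positive values exactly once, which gives the reward.

Conversely, the corners of a staircase can be listed as $(i_1,j_1),\dots,(i_q,j_q)$ with both coordinates strictly increasing. Start at $(0,0)$. For each $s$ in turn, make column moves until $l=j_s-1$, row moves until $k=i_s-1$, and then the corner move with the staircase's value at $(i_s,j_s)$. Finish with column moves to $l=L$ and then row moves to $k=K$. The non-corner cells assigned $d_{ij}$ are those $\succ$ a corner, and the others are assigned $0$. ∎

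The state graph is acyclic. For each $w$ there are $O(KL)$ row and column moves and at most $\sum(Nd_{kl}+1)=W+KL$ corner moves. After computing prefix sums of $d$, one pass finds the best path to every state in
$$O\big((W+1)(KL+W)\big)$$
operations.

### B.2 Proof of Theorem 5.1

By Theorem 4.6 and Lemma B.1, $R_N$ is the maximum regret over $\mathcal V_N\subseteq\mathcal V$. Given $v\in\mathcal V$, round $v-\underline v$ down to the grid. The result lies in $\mathcal V_N$, and each gain curve moves by at most $KL/N\le\eta$. This proves the two inequalities.

Since $W\le N$ and $KL\le N$, one pass costs $O(N^2)$. At most $N+1$ passes are needed, and one suffices for AUC and AUPRC. ∎

### B.3 Proof of Theorem 5.2

Let $g(x)=x(x+1)/2$, and let $T_t$ be the number of positives in the top $t$ of $\sigma$. Put $z_t=1/t$, except that $z_t=0$ for $t=n+1$ and beyond any truncation depth. The case at rank $t$ contributes $z_t(g(T_t)-g(T_{t-1}))$ to $P\cdot\mathrm{AP}$. Summation by parts gives
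$$P\cdot\mathrm{AP}(\sigma,y)=\sum_{t=1}^n(z_t-z_{t+1})\,g(T_t).\tag{3}$$

Place an unlabeled case in cell $(i,j)$ if it is the $i$-th unlabeled case under $\sigma$ and the $j$-th under $\sigma_0$. Work in counts, with $K=L=W=m$, $N=1$, $\underline v=0$, and $d$ the resulting permutation matrix. Completions are then the tables in $\mathcal V_1$. The proofs of Theorem 4.6 and Lemma B.1 do not use the scale of $v$, so they still apply.

Suppose the top $t$ contains $o_t$ known positives and $k(t)$ unlabeled cases. Then $T_t=o_t+a_{k(t)}$, so (3) equals $\sum_{k=0}^m\varphi_k(a_k)$, where
$$\varphi_k(x)=\sum_{t:\,k(t)=k}(z_t-z_{t+1})\,g(o_t+x).$$
Each $\varphi_k$ is nondecreasing on $\{0,\dots,m\}$, and the $k=0$ term is constant. All values can be tabulated in $O(nm)$ operations. The same holds for $\sigma_0$.

By Theorem 4.6 and Lemma B.1, one pass of cost $O(m^3)$ maximizes the difference of the two sums for every number $w^*$ of added positives. Divide each value by its normalizer and take the largest. Backtracking recovers a completion, and exchanging the rankings gives the minimum. All rewards have common denominator $n!$, so bit lengths are polynomial. ∎

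### B.4 Proof of Theorem 5.3

Notation in this subsection is local. We use the following result of Choi et al. (1989), who state it in terms of vertex deletion: given a cubic graph and an integer $\theta$, it is NP-complete to decide whether the graph has an induced bipartite subgraph on at least $\theta$ vertices.

Such a subgraph exists exactly when some orientation has at least $\theta$ vertices that are sources or sinks. Indeed, the sources and the sinks form two disjoint independent sets. Conversely, given two disjoint independent sets, orient edges out of the first and into the second.

Number the vertices $1,\dots,\nu$ and the edges $1,\dots,E$, and assume $1\le\theta\le\nu$.

**Step 1: Encoding orientations.** Create an unlabeled case $(e,u,\epsilon)$ for each edge $e$, endpoint $u$ of $e$, and $\epsilon\in\{0,1\}$. There are $m=4E=6\nu$ such cases. Give each three heights,
$$h_1=4\nu e+2\epsilon,\qquad h_2=4\nu(E-e)+4u,\qquad h_0=\frac{h_1+h_2}2=2\nu E+2u+\epsilon.$$
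All heights lie in $\{1,\dots,H\}$, where $H=4\nu(E+1)$. Each nonempty level set of $h_1$ is a pair sharing $(e,\epsilon)$, and each of $h_2$ is a pair sharing $(e,u)$.

Call $y$ *balanced* if each of these pairs contains exactly one positive. For an edge $e=\{u,u'\}$, the positives are then either $(e,u,1),(e,u',0)$, which we read as $u\to u'$, or the reverse. Balanced labelings thus correspond to orientations.

Let $\kappa_0=\kappa=Hm^2(m+3)$ and $\kappa_1=\kappa_2=1$. For $j\in\{0,1,2\}$ and $1\le t\le H$, define
$$N_{jt}=\#\{i:h_j(i)\ge t\},\qquad x_{jt}=\sum_{i:\,h_j(i)\ge t}\big(y_i-\tfrac12\big),\qquad w_{jt}=\frac{2}{2\kappa_j+N_{jt}+1}.$$
Expanding $g(x)=x(x+1)/2$ gives
$$\sum_tw_{jt}\,g\big(\kappa_j+\tfrac12N_{jt}+x_{jt}\big)=C_j+\ell_j+q_j.\tag{4}$$
Here $C_j\ge0$ does not depend on $y$, $\ell_j=\sum_tx_{jt}$, and $q_j=\frac12\sum_tw_{jt}x_{jt}^2$. Since $\ell_j=\sum_ih_j(i)(y_i-\frac12)$, we have $\ell_1+\ell_2=2\ell_0$. Put
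$$\Delta=\frac{\nu/4+2\theta-1}{2\kappa}>0,\qquad F_j=\ell_0+q_0-\ell_j-q_j-\Delta\quad(j=1,2).$$

*Case 1: $y$ is not balanced.* For $j=1,2$ every $N_{jt}$ is even, so every $x_{jt}$ is an integer, and at least one of these is nonzero. Hence $q_1+q_2\ge1/(m+3)$. Also $q_0\le H(m/2)^2/(2\kappa)=1/(8(m+3))$. Therefore
$$\tfrac12(F_1+F_2)=q_0-\tfrac12(q_1+q_2)-\Delta\le-\frac{3}{8(m+3)}\le-\frac1{4\kappa}.$$

*Case 2: $y$ is balanced, with $s$ sources and sinks.* All $x_{1t}$ and $x_{2t}$ vanish, so $F_1=F_2=q_0-\Delta$. The pair sharing $(e,u)$ contributes to $x_{0t}$ only at $t=2\nu E+2u+1$. At that value, $x_{0t}=\operatorname{outdeg}(u)-\frac32$. Thus
$$\sum_tx_{0t}^2=\nu/4+2s\le m.$$
Since $1-\frac{m+1}{2\kappa}\le\kappa w_{0t}\le1$ and $\kappa\ge m(m+1)$,
$$\nu/4+2s-\tfrac12\le2\kappa q_0\le\nu/4+2s.$$
So $F_1=F_2\ge1/(4\kappa)$ if $s\ge\theta$, and $F_1=F_2\le-1/(2\kappa)$ otherwise.

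In a yes-instance, then, some $y$ has $F_1,F_2\ge1/(4\kappa)$. In a no-instance, every $y$ has $\frac12(F_1+F_2)\le-1/(4\kappa)$.

**Step 2: From heights to real scores.** Add $\kappa$ known positives, and number all $n_0=m+\kappa$ cases from $1$ to $n_0$. For positive scores $z$, let
$$Q(z,y)=\sum_{i\le i'}y_iy_{i'}\min(z_i,z_{i'})=\int_0^\infty g\big(\#\{i:y_i=1,\ z_i\ge t\}\big)\,dt.$$
Set $o_0=C_1+C_2$, $o_1=C_0+C_2+\Delta$ and $o_2=C_0+C_1+\Delta$. Let $Z_j(h)=1+\sum_{t\le h}w_{jt}$, and define $z^j$ as follows.

- An unlabeled case $i$ has score $Z_j(h_j(i))$.
- One known positive has score $Z_j(H)+o_j$.
- Another $\kappa_j-1$ known positives have score $Z_j(H)$.
- The remaining known positives have score $1$.

Split the integral at $Z_j(0),\dots,Z_j(H)$ and apply (4). This gives
$$Q(z^j,y)=g(P)+C_j+\ell_j+q_j+o_j.$$
Hence $Q(z^0,y)-Q(z^j,y)=F_j$ for $j=1,2$. All scores are rationals computable in polynomial time. They lie in $[1,z_{\max}]$, with $z_{\max}$ bounded by a polynomial in $\nu$.

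**Step 3: From scores to rankings.** Let $R=\lceil32\kappa n_0^2z_{\max}^2\rceil$ and $n=n_0(R+1)$. Define
$$\sigma_j(i)=n_0\lceil R/z^j_i\rceil+i.$$
For each $j$ these ranks are at most $n$ and are distinct modulo $n_0$. Fill the other $n-n_0$ ranks with known negatives. The instance has polynomial size.

Since $n_0R/z^j_i\le\sigma_j(i)\le n_0(R/z^j_i+2)$,
$$0\le z_i^j-\frac{n_0R}{\sigma_j(i)}\le\frac{2z_{\max}^2}{R}.$$
By definition, $n_0RP\cdot\mathrm{AP}(\sigma_j,y)=Q(n_0R/\sigma_j,y)$. This sum has at most $n_0^2$ nonzero terms, so it is within $2n_0^2z_{\max}^2/R\le1/(16\kappa)$ of $Q(z^j,y)$. Consequently
$$|n_0RP\,\delta_j(y)-F_j|\le\frac1{8\kappa}.$$
By Step 1, yes-instances satisfy alternative 1 and no-instances satisfy alternative 2, each with margin at least $1/(8\kappa n_0RP)$. Since $\kappa,P\le n_0$ and $R\ge8n_0$, this margin is at least $(n_0R)^{-2}\ge n^{-2}$.

Finally, a completion certifies that $\sigma_0$ can be best, so that decision problem is in NP. ∎

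## C Estimation Results

### C.1 Proof of Theorem 6.1

We have $c(K,0)=\sum\overline v_{ij}$ and $c(0,L)=-\sum\underline v_{ij}$. So all prevalences feasible under $I$ or $I'$ lie in $[\gamma,1-\gamma]$.

Take any $v$ feasible under $I$, with sums $a,b$, curves $G,G_0$ and prevalence $p$. Set $A_0=B_0=0$, and set $A_k=a_k-\eta$ and $B_l=b_l+\eta$ for $k,l\ge1$. For $(k,l)\ne(0,0)$,
$$A_k-B_l\le c(k,l)-\eta\le c'(k,l),$$
and $c'(0,0)=0$. Theorem 4.3 gives a table feasible under $I'$ with $a'\ge A$ and $b'\le B$. Its prevalence satisfies $|p'-p|\le\eta$. Let $G',G_0'$ be its curves.

For $u=(1-\theta)r'_{k-1}+\theta r'_k$ with $\theta\in[0,1]$,
$$G'(u)\ge G\big((1-\theta)r_{k-1}+\theta r_k\big)-\eta\ge G(u)-2\eta .$$
Likewise $G'_0\le G_0+2\eta$.

The curve $F=\min(G',G+\eta)$ lies in $\mathcal G$ and has prevalence $p'$. It lies below $G'$ and within $2\eta$ of $G$. Hence
$$M(G')\ge M(F)\ge M(G)-\omega_M(2\eta).$$
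The same argument with $\max(G_0',G_0-\eta)$ gives $M(G'_0)\le M(G_0)+\omega_M(2\eta)$. Subtracting and taking the supremum over $v$ yields $\overline R_\delta(M;I')\ge\overline R_\delta(M;I)-2\omega_M(2\eta)$. Exchanging $I$ and $I'$ completes the proof. ∎

### C.2 Proof of Theorem 6.3

Condition on the fitted nuisance functions. Constants below depend only on $\underline f,\overline f$ and $e_{\min}$.

*Bias.* Given $X$, the mean of the bracket in $\xi_f$ exceeds its target $(1-e)f(\mu_1)$ by
$$\frac{e-\hat e}{\hat e}\,f'(\hat\mu_1)(\mu_1-\hat\mu_1)-(1-e)\big[f(\mu_1)-f(\hat\mu_1)-f'(\hat\mu_1)(\mu_1-\hat\mu_1)\big].$$
All other terms in $\tilde T$ are unbiased. By Taylor's theorem and Cauchy–Schwarz, $\|\mathbb E\tilde T-T(I)\|_\infty$ is at most a constant times
$$\|\hat\mu_1-\mu_1\|\,\|\hat e-e\|+\|\hat\mu_1-\mu_1\|^2.$$
The second term is absent when $\underline f$ and $\overline f$ are affine.

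*Sampling error.* Each coordinate of $\tilde T$ is a sum of at most four sample means of the form $Z\,\mathbb I\{J\in C\}$. Here $(Z,J)$ is one of finitely many fixed pairs with $Z$ bounded, and $C$ is an axis-parallel quadrant or half-plane. These sets form a VC class whose dimension does not depend on $K$ or $L$.

For a uniformly bounded class of this form, the expected supremum of the centered sample mean is $O(n^{-1/2})$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). Changing one observation changes $\|\tilde T-\mathbb E\tilde T\|_\infty$ by $O(1/n)$. By the bounded differences inequality, this norm is $O(\sqrt{\log(2/\beta)/n})$ with probability at least $1-\beta$.

*Projection.* For $C_0$ large enough, $\|\tilde T-T(I)\|_\infty\le\eta_n/2$ on this event. The true instance is feasible in the program defining $\hat I$, so $\|T(\hat I)-T(I)\|_\infty\le\eta_n$. The event does not depend on $M$, and Theorem 6.1 gives the result for all monotone measures. ∎
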